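# CHARACTERIZING MONOTONIC IMPROVEMENT AND GENERALITY FOR PARALLEL MULTI-AGENT POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Full-Pipeline PPO (FP3O) updates a team in two parallel steps. Each agent responds first to its teammates' old policies and then to their tentative new ones. The scheme aims to improve the return monotonically however the policies are parameterized. We ask in which games this is possible, and classify them for the exact KL-penalized algorithm. Under arbitrary parameter sharing, the guarantee requires every advantage function to be additive across agents, however large the penalty. For one-state games, we also find the exact classes under full sharing and under no sharing. Outside these classes the losses can accumulate: two agents can descend at every iteration from an almost optimal policy to an almost worst one. We further determine when the first step alone is monotone at every penalty. Without sharing, a 2×2 coordination game in mixed strategies is the only obstruction. With sharing, the agents' normalized interactions must be squared Euclidean distances, a condition that singles out matroids among a natural family of games.

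## 1 INTRODUCTION

Trust region learning improves a policy by maximizing a lower bound on its return (Schulman et al., 2015). The bound is tight at the old policy, so the argument works over any set of policies that contains the old one. In particular, the single-agent guarantee does not depend on the network.

A team makes this harder, because changes that help separately can hurt together. Kuba et al. (2022) update the agents one at a time, which presupposes separate parameters. FP3O (Anonymous, n.d.) was designed to remove that restriction. Its *independence step* produces a middle policy for every agent. Its *dependence step* then optimizes each agent against the middle policies of the others.

However, the monotonicity theorem for FP3O concerns unparameterized policies and assumes a direction for the update. It does not say whether the guarantee survives a restriction of the policy class, although this is what generality across networks requires.

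In this paper, we ask **which games allow monotonic improvement for every policy class of a given network type**. We obtain necessary and sufficient conditions, both for FP3O and for its independence step alone. They show that the dependence step strictly reduces generality. With a sufficient penalty, the independence step is monotone in every game. Once the dependence step is added, no penalty suffices under arbitrary sharing, unless the two steps have the same objective.

## 2 RELATED WORK

The closest work is the FP3O paper of Feng et al. (2023). It proves improvement, with or without sharing, for a constrained implicit update in which agents respond to their teammates' *final* policies. Middle policies are then substituted as a heuristic. We study the explicit scheme that uses middle policies, which has the form of an extragradient step (Korpelevich, 1976). Reddi et al. (2025) repeat such responses several times and analyze local convergence under smoothness and step-size conditions. Kuba et al. (2022) illustrate the failure of simultaneous updates by example. Zhao & Li (2026) show that supermodularity suffices for safe per-agent composition in a transfer setting. To our knowledge, necessary and sufficient conditions on the game have not been given for either of our updates.

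Several ingredients come from other fields. Lemma 2 is a version of the multilinear representation of utility-independent preferences (Keeney & Raiffa, 1976). Theorem 1(a) has a discrete precursor: an injective function on the Boolean cube is unimodal on every face if it is unimodal on every two-dimensional face (Hammer et al., 1988). We must also handle mixed strategies and ties. Theorem 1(b) builds on the classical derivative tests for quasi-convexity (Arrow & Enthoven, 1961; Otani, 1983) and on Schoenberg (1935). Lemma 1 is the log-ratio bound behind Dayan & Hinton (1997) and Vaswani et al. (2022), applied to product policies.

## 3 PRELIMINARIES

**Problem formulation.** Consider a finite cooperative Markov game with $n\ge2$ agents and discount $\gamma<1$, in which every state is reachable. All policies give every action positive probability. Write $\mathcal J(\pi)$ for the return, $A_\pi$ for the joint advantage and $\rho_\pi$ for the unnormalized discounted state distribution. With $\mathcal C=4\gamma\max|A_\pi|/(1-\gamma)^2$, the standard bound (Schulman et al., 2015; Kuba et al., 2022) is

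$$\mathcal J(\pi')\ge\mathcal J(\pi)+\sum_s\rho_\pi(s)\,\mathbb E_{a\sim\pi'}A_\pi(s,a)-\mathcal C\sum_iD^{\max}_{\rm KL}(\pi^i,\pi'^i).\tag{1}$$

**Pipeline objectives.** Given the old policy $\pi$, a reference policy $\mu$ and a penalty $\beta>0$, agent $i$ has the objective

$$\sum_s\rho_\pi(s)\,\mathbb E_{a^i\sim\pi'^i,\;a^{-i}\sim\mu^{-i}}A_\pi(s,a)-\beta D^{\max}_{\rm KL}(\pi^i,\pi'^i).\tag{2}$$

A step maximizes the sum of these objectives over the policy class, as in Feng et al. (2023). The independence step uses $\mu=\pi$ and returns $\hat\pi$. The dependence step uses $\mu=\hat\pi$ and returns $\tilde\pi$. Up to additive constants, these are Equations (11) and (12) of Anonymous (n.d.). The assignment of agents to pipelines affects only those constants.

**Network types.** A policy class is a compact set $\Pi$ of joint policies, which we think of as those a network can represent.

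- With no parameter sharing (NoPS), $\Pi$ is a product of individual classes.
- With full parameter sharing (FuPS), all agents have the same action set and use the same policy.
- With partial parameter sharing (PaPS), we allow any coupling, so $\Pi$ is arbitrary.

**Definition 1.** *An update is **safe** for a game, a network type and a penalty if it never lowers the return, for any class of that type, any old policy in the class and any choice of maximizers.*

**One-state games.** Statements concern one-state games unless they mention Markov games. Let $X$ be the product of the open action simplices, and let $J(x)=\mathbb E_{a\sim x}r(a)$ and $\Delta=\max r-\min r$. We absorb the factor $1/(1-\gamma)$ into $\beta$. Let $T_i$ be the space of directions that change only agent $i$'s policy. Write $g(x)$ and $H(x)$ for the first and second derivatives of $J$. The function $J$ is multi-affine, meaning affine in each agent's policy.

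Put $K(x,y)=\sum_iD_{\rm KL}(x_i\|y_i)$. From the old policy $x$, FP3O computes

$$\hat x\in\arg\max_\Pi\Phi_x,\qquad \tilde x\in\arg\max_\Pi\Phi_{\hat x},\qquad \Phi_m(y)=g(m)[y-x]-\beta K(x,y).\tag{3}$$

Since $\Phi_m(x)=0$, both maxima are nonnegative.

## 4 THE GAMES THAT ADMIT PARALLEL IMPROVEMENT

Subsection 4.1 treats the independence step alone, and Subsection 4.2 adds the dependence step. Subsection 4.3 follows FP3O over many iterations. Subsection 4.4 discusses how to restore the guarantee.

### 4.1 INDEPENDENCE-STEP OPTIMIZATION

**Lemma 1.** *For all $m,y\in X$, we have $J(y)\ge J(m)+g(m)[y-m]-\Delta K(m,y)$.*

Appendix A.1 contains the proof. Thus the independence step is safe for every game and network type when $\beta\ge\Delta$. To describe the games that need no lower bound on $\beta$, we introduce three conditions.

**Definition 2.**

1. *A game is **additive** if $r(a)=\sum_ir_i(a^i)$.*
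2. *It is a **monotone mixture** if, after omitting agents that have no effect, $J(x)=F(z)$ with $z_i=\mathbb E_{a^i\sim x_i}q_i(a^i)$. Here each $q_i$ has minimum $0$ and maximum $1$, and $F$ is multi-affine with partial derivatives $F_i>0$ on the open unit cube.*
3. *It is **saddle-free** if there are no $x\in X$, $v\in T_i$ and $w\in T_j$ with $g(x)[v]=g(x)[w]=0$ and $H(x)[v,w]\ne0$.*

The first condition is the factorization used by VDN (Sunehag et al., 2018). The second is a multi-affine case of the one used by QMIX (Rashid et al., 2018). At a saddle, the four policies $x\pm\varepsilon v\pm\varepsilon w$ have the payoff table $\begin{pmatrix}c&d\\d&c\end{pmatrix}$ with $c\ne d$. The third condition therefore excludes a 2×2 coordination game in mixed strategies.

**Theorem 1.** *The independence step is safe for every $\beta>0$:*

*(a) with NoPS, if and only if the game is saddle-free;*

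*(b) with PaPS, if and only if the game is a monotone mixture and, at each $z$ in the open cube, there are points $p_i$ of a Euclidean space such that*

$$-\frac{F_{ij}(z)}{F_i(z)F_j(z)}=\|p_i-p_j\|^2\quad\text{for all }i,j.\tag{4}$$

*If all $F_i$ are positive at the corners of an axis-parallel box, then (4) holds throughout the box as soon as it holds at those corners.*

The proof is given in Appendix A.3. By part (a), if every pair of agents can safely update together, so can the whole team. Section 5 shows that this fails under sharing. Part (b) requires the agents to be substitutes, $F_{ij}\le0$, in amounts that fit a Euclidean geometry. When $F$ is strictly increasing on the closed cube, this can be checked at pure joint actions.

For an application, let each agent either work or fail. Fix a nonempty family $\mathcal B$ of $k$-element sets of agents, with $k\ge1$. The team loses one unit for each set in $\mathcal B$ whose members all fail.

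**Corollary 1.** *In this game, the independence step is safe with PaPS for every $\beta>0$ if and only if $\mathcal B$ is the family of bases of a matroid.*

Appendix A.3 derives this using a theorem of Brändén & Huh (2020).

### 4.2 FULL-PIPELINE OPTIMIZATION

With the dependence step, a large penalty no longer makes every game safe. For FuPS, let $P$ be the restriction of $J$ to identical policies. We call $P$ a *ridge function* if it depends on the policy through a single linear statistic.

**Theorem 2.**

*(a) For any fixed $\beta>0$, FP3O is safe with NoPS if and only if the game is a monotone mixture.*

*(b) For any fixed $\beta>0$, FP3O is safe with PaPS if and only if the game is additive.*

*(c) For every $\beta$ above a game-dependent threshold, FP3O is safe with FuPS if and only if $P$ is convex or a ridge function.*

Appendix A.4 contains the proof. All the counterexamples use one mechanism. A middle policy is barely worth its penalty against the old policy, but is not worth it against itself. The team abandons it and adopts a change that is useful only in its presence.

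Part (b) extends to the full model.

**Theorem 3.** *In a Markov game, let $\beta>0$ depend arbitrarily on the old policy. If FP3O is safe with PaPS, then $A_\pi(s,\cdot)$ is additive for every $\pi$ and $s$. The converse holds when $\beta\ge\mathcal C$.*

We prove this in Appendix A.5. It covers the choice $\beta=n\mathcal C$ used in the analysis of Anonymous (n.d.). For additive advantages, (2) depends on $\mu$ only through a constant. Hence FP3O is safe under arbitrary sharing only where its dependence step is redundant.

### 4.3 MONOTONIC DETERIORATION

The losses constructed for Theorem 2 can be small. The next result shows that, within one fixed policy class, they can add up to almost the entire range of the reward.

**Theorem 4.** *For every $\delta>0$, there is a symmetric two-agent game with the following property. For every sufficiently large $\beta$, there are a continuous one-parameter family of individual policies and a common initial policy in it such that FP3O, with either FuPS or NoPS:*

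1. *starts with $J\ge\max r-\delta\Delta$;*
2. *strictly lowers $J$ at every iteration until it reaches, in finitely many iterations, a policy with $J\le\min r+\delta\Delta$;*
3. *stays at that policy forever.*

*All maximizers along the run are unique.*

The construction is in Appendix A.6. By Lemma 1, the independence step alone never lowers the return in the same setting.

### 4.4 ADDITIONAL ANALYSIS ON RESTORING THE GUARANTEE

Feng et al. (2023) run the dependence step only after an acceptance test. With the advantage split equally among agents, the test reads $J(\hat x)-J(x)\ge g(x)[\hat x-x]/n$. For $\beta\ge2\Delta$, Lemma 1 and $\Phi_x(\hat x)\ge0$ show that it always passes. It therefore does not remove our counterexamples.

A standard minorize–maximize correction does remove them. It also penalizes the distance from the policy at which the teammates are evaluated.

**Proposition 1.** *Replace $\Phi_m(y)$ in both steps of (3) by $\Phi_m(y)-\Delta K(m,y)$, and let $L(y)=J(y)-\beta K(x,y)$. For every game and policy class, $L(\tilde x)\ge L(\hat x)\ge L(x)$.*

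Appendix A.1 proves this and gives the version for Markov games.

## 5 EXAMPLES

**Separating the classes.** Let $z_i$ be the probability that agent $i$ works. Table 1 applies Theorems 1 and 2 to five games. The four classes are nested, and each inclusion is strict. In the second row, every off-diagonal entry in (4) equals $1/\prod_k(1-z_k)$, so the points form a regular simplex. In the third row these entries are negative.

Table 1: Safety for all $\beta>0$. "Ind." denotes the independence step alone.

| Game | $J$ | Ind., NoPS | FP3O, NoPS | Ind., PaPS | FP3O, PaPS |
|---|---|---|---|---|---|
| Separate tasks | $\sum_iz_i$ | yes | yes | yes | yes |
| One worker suffices | $1-\prod_i(1-z_i)$ | yes | yes | yes | no |
| All workers needed | $\prod_iz_i$ | yes | yes | no | no |
| Delegation | $z_1(z_2-\frac12)$ | yes | no | no | no |
| Coordination | $(z_1-\frac12)(z_2-\frac12)$ | no | no | no | no |

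**Sharing cannot be tested on subteams.** For $n\ge3$, take $F=\sum_iz_i-\tau\sum_{i<j}E_{ij}z_iz_j$. Here $E$ is symmetric with zero diagonal, $E_{ij}=1$ for distinct $i,j<n$, and $E_{in}=b$ for $i<n$, where $1-2b=1/(n-\frac32)$. Whenever $\sum_ic_i=0$,

$$c^\top Ec=\frac{(\sum_{i<n}c_i)^2}{n-\frac32}-\sum_{i<n}c_i^2.$$

This is positive when $c_1=\dots=c_{n-1}\ne0$. By Cauchy–Schwarz, it is negative for every nonzero $c$ with a vanishing coordinate. The matrix in (4), divided by $\tau$, tends uniformly to $E$ as $\tau\downarrow0$. By Schoenberg's criterion (Appendix A.3), for small $\tau$ every group of $n-1$ agents satisfies Theorem 1(b) when the remaining agent is frozen. The whole team does not.

## 6 CONCLUSION

We have identified the games in which parallel trust region updates are monotone for every policy class of a given type. The dependence step shrinks this set of games. Under arbitrary sharing it leaves only additive advantages, whatever the penalty.

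These are worst-case results about exact maximization of the KL objectives. The counterexample classes for FP3O are nonconvex and depend on $\beta$. They do not describe clipped gradient training on a particular architecture, and they do not contradict the conditional theorem of Anonymous (n.d.) for unparameterized policies. The NoPS and FuPS classifications remain open for games with several states.

## 7 REPRODUCIBILITY STATEMENT

No claim relies on computation. Beyond textbook facts, the proofs use bound (1), the performance difference identity, Schoenberg's criterion and the theorem of Brändén and Huh. Each is stated where it is needed.

## REFERENCES

Anonymous. Holding monotonic improvement and generality for multi-agent proximal policy optimization. Manuscript under double-blind review, n.d.

K. J. Arrow and A. C. Enthoven. Quasi-concave programming. *Econometrica*, 29, 1961.

P. Brändén and J. Huh. Lorentzian polynomials. *Annals of Mathematics*, 192, 2020.

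P. Dayan and G. E. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 9, 1997.

L. Feng, D. Xing, J. Zhang, and G. Pan. FP3O: Enabling proximal policy optimization in multi-agent cooperation with parameter-sharing versatility. arXiv:2310.05053, 2023.

P. L. Hammer, B. Simeone, T. M. Liebling, and D. de Werra. From linear separability to unimodality: A hierarchy of pseudo-Boolean functions. *SIAM Journal on Discrete Mathematics*, 1, 1988.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

R. L. Keeney and H. Raiffa. *Decisions with Multiple Objectives*. Wiley, 1976.

G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12, 1976.

J. G. Kuba et al. Trust region policy optimisation in multi-agent reinforcement learning. In *ICLR*, 2022.

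K. Otani. A characterization of quasi-convex functions. *Journal of Economic Theory*, 31, 1983.

T. Rashid et al. QMIX: Monotonic value function factorisation for deep multi-agent reinforcement learning. In *ICML*, 2018.

A. Reddi, G. Tiboni, J. Peters, and C. D'Eramo. K-level policy gradients for multi-agent reinforcement learning. arXiv:2509.12117, 2025.

I. J. Schoenberg. Remarks to Maurice Fréchet's article "Sur la définition axiomatique d'une classe d'espace distanciés vectoriellement applicable sur l'espace de Hilbert". *Annals of Mathematics*, 36, 1935.

J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz. Trust region policy optimization. In *ICML*, 2015.

P. Sunehag et al. Value-decomposition networks for cooperative multi-agent learning based on team reward. In *AAMAS*, 2018.

S. Vaswani et al. A general class of surrogate functions for stable and efficient reinforcement learning. In *AISTATS*, 2022.

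Z. Zhao and S. Li. Is per-agent policy composition safe? Rethinking successor-feature transfer in cooperative multi-agent reinforcement learning. arXiv:2608.11658, 2026.

## A PROOFS

### A.1 PROOF OF LEMMA 1 AND PROPOSITION 1

Shift $r$ into $[0,\Delta]$ and let $R_i=y_i(a^i)/m_i(a^i)$. Then

$$\prod_iR_i\ge1+\sum_i\log R_i=1+\sum_i(R_i-1)-\sum_i(R_i-1-\log R_i).$$

Each term of the last sum is nonnegative and has mean $D_{\rm KL}(m_i\|y_i)$ under $m$. Multiplying by $r$ and taking expectations gives Lemma 1.

Consequently,

$$L(y)-L(m)\ge\Phi_m(y)-\Delta K(m,y)-\Phi_m(m).$$

The right side vanishes at $y=m\in\Pi$, so it is nonnegative at its maximizer. Taking $m=x$ and then $m=\hat x$ proves Proposition 1. □

In a Markov game, apply Lemma 1 to each $A_\pi(s,\cdot)$ and sum with weights $\rho_\pi(s)$. The same argument works with $K=\sum_iD_{\rm KL}^{\max}$ and with $\Delta$ equal to the largest range of $A_\pi(s,\cdot)$ divided by $1-\gamma$. For $\beta=\mathcal C$, neither corrected step lowers the right side of (1).

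### A.2 TWO AUXILIARY LEMMAS

**Lemma 2.** *If a game is not a monotone mixture, there are $x\in X$, $v\in T_i$ and $w\in T_j$, with $i\ne j$, such that $g(x)[v]=0$, $g(x)[w]>0$ and $H(x)[v,w]>0$.*

*Proof.* Suppose first that, for every $i$ and $v\in T_i$, the function $g(\cdot)[v]$ does not take both signs. Two nonzero linear functionals that never have opposite signs are positive multiples of each other. Thus, for each agent with an effect, $g(x)|_{T_i}=c_i(x)\ell_i$, where $c_i\ge0$ and $\ell_i\neq0$ is fixed.

After rescaling, represent $\ell_i$ by a function $q_i$ with minimum $0$ and maximum $1$. The polynomial $J$ is constant along $\ker\ell_i$. We may therefore replace $x_i$ by the mixture of a minimizer and a maximizer of $q_i$ that has the same mean $z_i$. This gives $J=F(z)$ with $F$ multi-affine. Each $F_i$ is nonnegative, nonzero and multi-affine, hence positive on the open cube. The game is then a monotone mixture.

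So some $g(\cdot)[v]$, with $v\in T_i$, is negative at one policy and positive at another. Move between them one agent at a time. On some segment, with direction $w\in T_j$, this function is nonconstant and has a zero $x$. It does not depend on $x_i$, so $j\ne i$, and $H(x)[v,w]\ne0$.

Moving $x$ slightly along $v$ preserves these properties and lets us arrange $g(x)[w]\ne0$. Finally, choose the sign of $w$ and then that of $v$. □

Suppose $g(x)[u]>0$. The function $t\mapsto\Phi_x(x+tu)$ is strictly concave, vanishes at $0$ with positive slope, and tends to $-\infty$ at the boundary of $X$. It has a unique positive zero $t^*$, which we call the *break-even length*. Pinsker's inequality gives $K(x,y)\ge\|y-x\|^2/2$, so $t^*\to0$ as $\beta\to\infty$.

**Lemma 3.** *Let $W$ be a space of directions, let $u\in W$ satisfy $g(x)[u]>0$, and put $m=x+t^*u$. Suppose that $g(m)[u]<g(x)[u]$ and that $g(x)|_W$ and $g(m)|_W$ are linearly independent. Then FP3O strictly lowers $J$ from $x$ on some three-point class in $x+W$.*

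*Such a $u$ exists for every $\beta>0$ if $W$ is spanned by $v\in T_i$ and $w\in T_j$, with $H(x)[v,w]\ne0$ and $g(x)|_W\ne0$.*

*Proof.* Choose $d\in W$ with $g(x)[d]<0<g(m)[d]$. We have $\Phi_m(m)=t^*(g(m)-g(x))[u]<0$. Thus, for $t$ slightly below $t^*$, the point $\hat x=x+tu$ satisfies

$$\Phi_x(\hat x)>0,\qquad\Phi_{\hat x}(\hat x)<0,\qquad g(\hat x)[d]>0.$$

For small $\varepsilon>0$, the point $\tilde x=x+\varepsilon d$ satisfies $\Phi_x(\tilde x)<0<\Phi_{\hat x}(\tilde x)$ and $J(\tilde x)<J(x)$. On the class $\{x,\hat x,\tilde x\}$, FP3O selects $\hat x$ and then $\tilde x$.

For the second assertion, $J$ is quadratic on $x+W$, with an invertible indefinite Hessian $H$. Choose $u$ in the open cone $H[u,u]<0$, avoiding the line where $g(x)[u]=0$ and the line where $Hu$ is proportional to $g(x)|_W$. Choose its sign so that $g(x)[u]>0$. On $W$ we have $g(m)=g(x)+t^*Hu$, which gives both conditions. □

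### A.3 PROOF OF THEOREM 1 AND COROLLARY 1

**Part (a).** At a saddle, $J(x+av+bw)=J(x)+hab$, and we may take $h<0$. Start from $(a,b)=(-\varepsilon,-\varepsilon)$, give each of the two agents the alternative $2\varepsilon$, and freeze the others. Each gains by switching alone, so both switch when $\beta$ is small. The return changes by $3h\varepsilon^2<0$.

Conversely, let the game be saddle-free and let $y$ be the output from $x$. The function

$$f(t)=J\big((x_i+t_i(y_i-x_i))_i\big)$$

is multi-affine, has no saddle on the closed cube $[0,1]^n$, and satisfies $\partial_if(0)\ge0$ for all $i$. It suffices to prove two claims for every multi-affine $f$ with no saddle on the closed cube:

1. Its minimizing vertices are the vertices of one face.
2. If all $\partial_if(0)\ge0$, then $0$ is a minimizing vertex.

We use induction on $n$, the case $n=0$ being trivial. Write $f=f(z,t)$, where $t$ is the last coordinate, and put $b(z)=f(z,1)-f(z,0)$. Let $M_t$ be the set of minimizing vertices of $f(\cdot,t)$. By induction, it is the vertex set of a face.

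Suppose $z,z'\in M_t$ differ only in coordinate $i$. Then $\partial_if=0$ along their edge at height $t$. If $b(z)$ and $b(z')$ had different signs in $\{-,0,+\}$, then $b=\partial_nf$ would be nonconstant on this closed edge and would vanish somewhere on it. That point would be a saddle. Hence $b$ has a single sign $\sigma(t)$ on $M_t$.

For $t'$ near $t$ we have $M_{t'}\subseteq M_t$. Thus $\sigma$ is locally constant, and so constant. Every slope of the piecewise affine function $\min_zf(z,t)$ has sign $\sigma$. The minimizing vertices of $f$ are therefore:

- $M_0\times\{0\}$ if $\sigma=+$;
- $M_1\times\{1\}$ if $\sigma=-$;
- $M_0\times\{0,1\}$ if $\sigma=0$.

This proves claim 1. Under the hypothesis of claim 2, induction gives $0\in M_0$, and $b(0)\ge0$ excludes $\sigma=-$. This proves claim 2.

**Part (b).** We proceed in four steps.

*Step 1: safety is equivalent to quasi-convexity.* Any output $y\ne x$ has $g(x)[y-x]>0$. Conversely, any such $y$ is the output on the class $\{x,y\}$ for small $\beta$. Safety for all $\beta$ thus means

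$$g(x)[y-x]>0\ \Longrightarrow\ J(y)\ge J(x).\tag{5}$$

If (5) fails, $J$ exceeds both endpoint values just after $x$ on the segment to $y$, so it is not quasi-convex. If $J$ exceeds both endpoint values somewhere on a segment, it does so at a point where it has positive slope, by the mean value theorem. That point and the final endpoint violate (5).

*Step 2: a quasi-convex game is a monotone mixture.* Otherwise Lemma 2 gives a plane on which $J(x+av+bw)=J(x)+cb+hab$, with $c,h>0$. At $(0,b)$ with $b>0$ small, the direction $(c,-hb)$ has first derivative $0$ and second derivative $-2h^2bc<0$. This contradicts quasi-convexity.

For a monotone mixture, $J$ is quasi-convex exactly when $F$ is quasi-convex on the open cube, since $x\mapsto z$ is affine and onto.

*Step 3: the Euclidean condition.* We claim that $F$ is quasi-convex exactly when, throughout the open cube,

$$\nabla F\cdot u=0\ \Longrightarrow\ u^\top\nabla^2F\,u\ge0.\tag{6}$$

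Necessity is immediate. For sufficiency, suppose $\varphi(t)=F(z+tu)$ exceeds both endpoint values on a segment. Let $t_0$ be its last maximizer, which is interior. Since $F_1>0$, near $t_0$ there is a smooth $s(t)$ with $s(t_0)=0$ and

$$F(z+tu+s(t)e_1)=\varphi(t_0).$$

Differentiating once gives $s'(t_0)=0$. Differentiating twice and using (6) gives $s''\le0$. Hence $s\le0$, and so $\varphi(t)\ge\varphi(t_0)$ near $t_0$. This contradicts the choice of $t_0$.

Let $D_{ij}$ be the left side of (4). Substituting $u_i=c_i/F_i$ turns (6) into the condition that $c^\top Dc\le0$ whenever $\sum_ic_i=0$. Schoenberg (1935) proved that a symmetric matrix with zero diagonal has this property exactly when it is a matrix of squared Euclidean distances.

*Step 4: the corners suffice.* Single out one coordinate $t$ and write $F=U+tV$, where $U$ and $V$ depend on the other coordinates. On the box, $V>0$. For a direction $u$ in those other coordinates, the unique extension orthogonal to $\nabla F$ has $t$-component $-(U_u+tV_u)/V$, where subscripts denote directional derivatives. The quadratic form in (6) at this extension is

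$$U_{uu}+tV_{uu}-\frac{2V_u(U_u+tV_u)}{V}.$$

This is affine in $t$. Thus (6) holds on an axis-parallel segment if it holds at both ends. Applying this to each coordinate in turn fills the box. □

**Corollary 1.** In terms of the failure probabilities $y$, we have $J=-p(y)$ with $p(y)=\sum_{B\in\mathcal B}\prod_{i\in B}y_i$. By Step 1 and homogeneity, safety means that $p$ is quasi-concave on the positive orthant.

A positive quasi-concave function that is homogeneous of degree one is concave. Applying this to $p^{1/k}$ shows that safety is equivalent to log-concavity of $p$. Since $p$ is multi-affine, $\partial_ip(y)=\lim_{t\to\infty}p(y+te_i)/t$. Log-concavity thus passes to every nonzero iterated partial derivative, a property called strong log-concavity.

Brändén & Huh (2020, Theorems 2.30 and 3.10) prove that the generating polynomial of a nonempty family of $k$-sets is strongly log-concave exactly when the family consists of the bases of a matroid. □

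### A.4 PROOF OF THEOREM 2

**Part (a).** In a monotone mixture, the dependence step gives each agent with an effect

$$F_i(\hat z)(\tilde z_i-z_i)\ge\beta D_{\rm KL}(x_i\|\tilde x_i)\ge0.$$

Hence $\tilde z_i\ge z_i$ for all these agents, and the return does not fall.

Otherwise take $x,v,w$ from Lemma 2 and freeze all agents except $i$ and $j$. Then $h=H[v,w]>0$ is constant. Replace $x$ by $x-\sigma w$ for a small $\sigma>0$. Now $g(x)[v]=-\sigma h$, while $g(x)[w]>0$ is unchanged.

Let $s^*$ and $t^*$ be the break-even lengths along $-v$ and $w$. Since $\Phi_x(x+\sigma w)=\sigma g(x)[w]-O(\sigma^2)>0$, we have $t^*>\sigma$. Choose $s<s^*$ and $t\in(\sigma,t^*)$ so close to these lengths that

$$0<\Phi_x(x-sv)<sth,\qquad0<\Phi_x(x+tw)<sth.$$

Give agent $i$ the class $\{x_i,\ x_i-sv,\ x_i+\varepsilon v\}$ and agent $j$ the class $\{x_j,\ x_j+tw\}$. The independence step selects $\hat x=x-sv+tw$.

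In the dependence step, the objective of each selected move falls by $sth$ and becomes negative. Meanwhile $g(\hat x)[v]=(t-\sigma)h>0$. For small $\varepsilon>0$, the output is therefore $x+\varepsilon v$. The return changes by $-\varepsilon\sigma h<0$.

**Part (b).** In an additive game, $g$ is constant, so $J(\tilde x)-J(x)\ge\beta K(x,\tilde x)\ge0$. Otherwise $H(x)[v,w]\ne0$ for some $x$, $v\in T_i$ and $w\in T_j$. A small move along $v$ ensures $g(x)[w]\ne0$, and Lemma 3 applies.

**Part (c).** Restrict all derivatives to identical policies. If $P$ is convex, then

$$P(\tilde x)\ge P(\hat x)+g(\hat x)[\tilde x-\hat x]\ge P(\hat x)-\beta K(x,\hat x)\ge P(x)+\Phi_x(\hat x)\ge P(x).$$

The second inequality uses $\Phi_{\hat x}(\tilde x)\ge\Phi_{\hat x}(\hat x)$.

Next let $P=f\circ\ell$, with $\|\ell\|=1$ and $|f''|\le M$, and take $\beta\ge8M$. For a maximizer $y$ of $\Phi_m$, the number $d=\ell(y)-\ell(x)$ satisfies $f'(\ell(m))\,d\ge\beta d^2/2$.

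Put $a=f'(\ell(x))$. The first step has $|d|\le2|a|/\beta$, so $|f'(\ell(\hat x))-a|\le|a|/4$. The second step then has $ad\ge0$ and $|d|\le3|a|/\beta$. Its gain is at least $|a||d|-Md^2/2\ge0$.

Finally, suppose $P$ is neither convex nor a ridge function. The polynomial map $(x,u)\mapsto g(x)\wedge H(x)u$ is not identically zero. If it were, the direction of $g$ would be locally constant wherever $g\ne0$. Then $g\wedge\ell$ would vanish on an open set for some fixed $\ell\neq0$, hence everywhere, making $P$ a ridge function.

The set of $(x,u)$ with $H(x)[u,u]<0$ is open and nonempty. It therefore contains a pair with $g(x)\wedge H(x)u\ne0$ and $g(x)[u]\ne0$. Choose the sign of $u$ so that $g(x)[u]>0$. Since $t^*\to0$ and $g(x+tu)=g(x)+tH(x)u+O(t^2)$, Lemma 3 applies for all large $\beta$. □

### A.5 PROOF OF THEOREM 3

Suppose the advantages are additive. Up to a constant, the sum of (2) is

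$$\sum_s\rho_\pi(s)\,\mathbb E_{a\sim\pi'}A_\pi(s,a)-\beta\sum_iD^{\max}_{\rm KL}(\pi^i,\pi'^i).$$

It vanishes at $\pi'=\pi$ and is therefore nonnegative at $\tilde\pi$. For $\beta\ge\mathcal C$, safety follows from (1).

Conversely, suppose $A_\pi(s,\cdot)$ is not additive. Freeze the policy outside $s$, and let $x$ denote the policy at $s$, initially $x^0$. Let $N(x)$ be the expected discounted reward from $s$ before the first return time $T$, and let $D(x)=1-\mathbb E\gamma^T>0$. Both are multi-affine. The value at $s$ is $V(x)=N(x)/D(x)$, and the expected advantage of playing $y$ there is

$$B_x(y)=N(y)-V(x)D(y).$$

The function $B=B_{x^0}$ is not additive and vanishes at $x^0$. Take a minimal set of at least two agents with a nonzero mixed derivative of $B$ at $x^0$. Label them $1,\dots,k$, with corresponding directions $v_i$. By minimality,

$$B\Big(x^0+\sum_ia_iv_i\Big)=\sum_ib_ia_i+h\prod_ia_i,\qquad h\ne0.$$

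Relabel so that $b_1\ne0$ if any $b_i$ is nonzero. Set $a_2=0$, take $a_3,\dots,a_k$ small and nonzero, and choose a small $a_1$ with $\sum_ib_ia_i=0$. At the resulting point $x^1$ we have $B(x^1)=0$, so $V(x^1)=V(x^0)$ and $B_{x^1}=B$. The mixed derivative along $v_1,v_2$ is nonzero there.

Let $W$ be the span of $v_1$ and $v_2$. Since $B=D\cdot(V-V(x^0))$, the function $V$ is not constant near $x^1$ in $x^1+W$. Choose a nearby $x$ in this plane with $\nabla V(x)|_W\ne0$. At $x$, the function $B_x$ has gradient $D(x)\nabla V(x)$, which is nonzero on $W$. Its mixed derivative is nonzero by continuity.

Take this as the old policy, and use classes that vary only at $s$. Then FP3O is the one-state algorithm for the game $B_x$ with penalty $\beta/\rho_\pi(s)$. Lemma 3 gives a class whose output has $B_x(\tilde x)<0$. The performance difference identity (Kakade & Langford, 2002) now yields

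$$\mathcal J(\tilde\pi)-\mathcal J(\pi)=\sum_{s'}\rho_{\tilde\pi}(s')\,\mathbb E_{a\sim\tilde\pi}A_\pi(s',a)=\rho_{\tilde\pi}(s)B_x(\tilde x)<0.\qquad\square$$

### A.6 PROOF OF THEOREM 4

The policy family consists of a slowly descending track and a nearby decoy. The independence step always selects the decoy, which makes the downhill direction of the track look favorable.

**The game.** Fix $0<\tau<\min(1/2,\delta/2)$. An action consists of seven signs, grouped as $a=(a_z,a_p,a_q,a_e,a_o)$, where $a_p$ and $a_q$ have two entries each. Set

$$r(a,b)=a_z+b_z+\tau(a_p\cdot b_q+a_q\cdot b_p-a_eb_e).$$

Then $|r|\le2+5\tau$ and $\Delta\ge4$.

We use policies with independent signs, identified with their means $\xi\in(-1,1)^7$. Write $k(\xi,\xi')$ for their KL divergence. Against a teammate with mean $m$, an agent maximizes

$$G(m)\cdot(\xi'-\xi)-\beta k(\xi,\xi'),\qquad G(m)=(1,\tau m_q,\tau m_p,-\tau m_e,0).\tag{7}$$

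The FuPS objective is twice (7). With NoPS, a common initial policy and unique maximizers, the two agents remain identical. It thus suffices to analyze (7).

**The policy family.** Put $\alpha=\tau/10$ and $\varepsilon=\tau\alpha/2$. Choose a smooth simple closed curve $c$ in $(-\frac12,\frac12)^2$, of length at least $10/\varepsilon$, parameterized periodically with unit speed. There is $\kappa>0$ such that $\|c(s)-c(s')\|\ge\kappa|s-s'|$ whenever $|s-s'|\le5/\varepsilon$.

For $0\le s\le S=2(1-\tau)\beta/\varepsilon$, define the track and the decoy by

$$x(s)=(z(s),c(s),0,0,0),\qquad z(s)=1-\tau-\varepsilon s/\beta,$$

$$y(s)=x(s)+\beta^{-1}\big(\zeta(s),0,\alpha c'(s),\alpha,0\big).$$

We choose $\zeta$ as follows. At $\xi=m=x(s)$ and $\xi'=y(s)$, the objective (7) multiplied by $\beta$ tends to

$$\zeta+\tau\alpha\,c\cdot c'-\frac{\zeta^2}{2(1-z^2)}-\alpha^2$$

as $\beta\to\infty$. The convergence is uniform together with derivatives, because $h^{-2}k(\xi,\xi+hw)$ extends smoothly to $h=0$.

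Since $1-z^2\ge\tau$, this limit has $\zeta$-derivative at least $1/2$ on $[-\tau/2,\tau/2]$. Its absolute value at $\zeta=0$ is below $\tau/8$. For large $\beta$, there is therefore a unique $\zeta(s)$ in this interval at which the scaled objective equals $\tau\alpha^2/(2\beta)$. By the implicit function theorem, $\zeta'$ and $\zeta''$ are bounded uniformly in $\beta$.

Join $x(0)$ to $y(0)$ by raising the last coordinate to $1/2$, moving along a straight segment, and lowering that coordinate again. Together with the two arcs, this gives one continuous curve of policies. All error terms below are uniform in $s$.

**Localization.** Let the old policy be $x(s)$. A maximizer has nonnegative objective. Since $\|G\|\le2$, Pinsker's inequality puts it within $4/\beta$ of $x(s)$. For large $\beta$ this excludes the middle joining segment. Points on the other two joining segments are strictly worse than their endpoint $x(0)$ or $y(0)$, because the last coordinate only adds to the penalty.

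Every maximizer is thus $x(s')$ or $y(s')$ for some $s'$. The $z$-coordinate gives $|s'-s|\le5/\varepsilon$. The $p$-coordinates then give $|s'-s|\le4/(\kappa\beta)$.

For an arc $\omega\in\{x,y\}$ and a reference $m$ within $4/\beta$ of $x(s)$, define the scaled objective

$$f_\omega(t)=\beta G(m)\cdot\big(\omega(s+t/\beta)-x(s)\big)-\beta^2k\big(x(s),\omega(s+t/\beta)\big),$$

where $|t|\le4/\kappa$ and $s+t/\beta\in[0,S]$. Both arcs satisfy $\omega'=(0,c',0,0,0)+O(1/\beta)$ and $\omega''=O(1)$. Hence, for large $\beta$,

$$f_\omega''(t)=-\sum_{l=1}^2\frac{c_l'(s)^2}{1-c_l(s)^2}+O(1/\beta)\in[-2,-\tfrac12].$$

Moreover, $f_\omega'(0)=O(1/\beta)$. Indeed, the $p$-component of $G(m)$ is $O(1/\beta)$, while the gradient of $\beta k(x(s),\cdot)$ at $\omega(s)$ is bounded and has zero $p$-component. Each $f_\omega$ therefore has a unique maximizer, at $t=O(1/\beta)$, with value $f_\omega(0)+O(\beta^{-2})$.

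**The independence step.** Here $f_x(0)=0$ and $f_y(0)=\tau\alpha^2/(2\beta)$. The decoy wins, and the middle policy is $m=y(s)+O(\beta^{-2})$. Consequently,

$$G(m)-G(x(s))=\frac{\tau\alpha}{\beta}\big(0,c'(s),0,-1,0\big)+O(\beta^{-2}).$$

**The dependence step.** With this reference,

$$f_y(0)=-\frac{\tau\alpha^2}{2\beta}+O(\beta^{-2}),\qquad f_x(0)=0,\qquad f_x'(0)=\frac{\tau\alpha-\varepsilon}{\beta}+O(\beta^{-2})\ge\frac{\varepsilon}{2\beta}.$$

Now the track wins. Since $-2\le f_x''<0$, its parameter increases by at least $\varepsilon/(4\beta^2)$ or reaches $S$. If $s=S$, it stays there.

On the track, $J=2z(s)$ is strictly decreasing. Starting at $s=0$, the return falls at every iteration from $2-2\tau$ to $-2+2\tau$, which it reaches in $O(\beta^3)$ iterations. These two values are within $7\tau\le\delta\Delta$ of $\max r$ and $\min r$, respectively. □
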